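# Natural Policy Gradient Tracks Significant Policy Shifts in Average Reward Non-Stationary RL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward reinforcement learning (RL) when rewards and transition probabilities drift with total variation $\Delta_T$. Existing guarantees charge a dynamic regret of at least order $\Delta_T^{1/3}T^{2/3}$ for continuous drift, even if the optimal policy never changes. We give a model-free natural actor-critic whose dynamic regret is $\tilde O(\sqrt{SA(1+L+\Delta_T)T})$, up to a polynomial factor in the mixing time. Here $S$ and $A$ are the numbers of states and actions, and $L$ counts only the changes of the *optimal policy*. The algorithm knows neither $L$ nor $\Delta_T$ and needs no coverage assumption. More generally, it pays only for significant changes of the optimal policy, so it also attains the optimal worst-case rate and the optimal exponent for smooth environments. Finally, if learning parity with noise is hard, no polynomial-time algorithm can improve polynomially on the term $\sqrt{\Delta_TT}$, even when $L=0$.

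## 1. Introduction

An RL agent learns to act from the rewards and transitions that it observes. In scheduling, inventory control and recommendation, these keep changing as prices and demand move. The best way to act often changes much less. The load on a set of servers may vary every minute while the best routing rule stays the same for days.

The theory of non-stationary average-reward RL does not capture this difference. Jali et al. (2025) gave the first policy-based algorithm for the setting, with dynamic regret of order $\Delta_T^{1/6}T^{5/6}$. The model-based method of Wei and Luo (2021) achieves $\min\{\sqrt{L'T},\ \Delta_T^{1/3}T^{2/3}+\sqrt T\}$, where $L'$ counts every change of the environment. Under continuous drift $L'$ is of order $T$, and only the $T^{2/3}$ rate remains.

A policy-based method has no model to keep up to date. This suggests that it could pay mainly for changes of the optimal policy. We show that it can, without being told how often they occur.

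**Our Contributions.**

1. We present Batched Natural Actor-Critic (B-NAC). It has square-root regret whenever one policy stays near-optimal, even if the environment moves by an amount that does not shrink with the horizon (Theorem 5.3). Only uniform mixing is assumed.
2. We present the parameter-free algorithm Audit-NAC, with dynamic regret $\tilde O(\tau^7\sqrt{SA(1+L+\tau\Delta_T)T})$ for mixing time $\tau$ (Theorem 6.1 and Corollary 6.2). To our knowledge, it is the first algorithm for non-stationary MDPs that adapts to the number of optimal-policy changes. It also attains the worst-case rate $(SA\Delta_T)^{1/3}T^{2/3}$.
3. We show that the term $\sqrt{\Delta_TT}$ is necessary for polynomial-time algorithms under a standard hardness assumption (Theorem 5.4).

## 2. Related Work

**Non-Stationary RL.** Restarts and sliding windows were studied by Jaksch et al. (2010), Ortner et al. (2020), Cheung et al. (2020) and Mao et al. (2021). The MASTER reduction (Wei and Luo, 2021) is optimal in the worst case. It compares rewards with earlier optimistic estimates, so it reacts to changes in *value* whether or not the optimal policy changes. Fei et al. (2020) bound regret by the movement of the optimal policy in episodic MDPs with fixed transitions and full information. Appendix A compares the average-reward bounds.

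**Non-Stationary Bandits.** Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) showed that bandit regret can adapt to the number of best-arm changes. Our stable intervals adapt the significant shifts of the former. Random tests at many time scales come from Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). Scoring subroutines by their gain over a main learner also appears in a 2026 preprint of M. Zhang on switching regret for bandits, which we cite from memory. Smooth drift was studied by Jia et al. (2023) and Suk (2024).

**Policy Gradient Algorithms and Adversarial MDPs.** Our Monte Carlo critic follows Wei et al. (2020), our bonus is dilated as in Luo et al. (2021), and our actor uses fixed share (Herbster and Warmuth, 1998). Levy et al. (2026) give a model-free method with $\sqrt{SA}$ dependence for episodic adversarial MDPs with fixed transitions. Jin et al. (2023) allow changing transitions and pay their total distance to one fixed kernel, which can be linear in $T$ when $\Delta_T=1$. Encoding parities in changing transitions is due to Abbasi-Yadkori et al. (2013).

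## 3. Problem Setting

**Notation.** We write $z=(s,a)$, $(\pi f)(s)=\sum_a\pi(a|s)f(s,a)$ and $(Pf)(z)=\sum_{s'}P(s'|z)f(s')$. Also, $\|P-P'\|=\max_z\|P(\cdot|z)-P'(\cdot|z)\|_1$. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ln(SA\tau T)$.

### 3.1. Preliminaries: Stationary RL

An MDP has $S$ states, $A$ actions, a transition kernel $P$ and mean rewards $r(z)\in[0,1]$. A policy $\pi$ is stationary and possibly randomized. It induces a state chain $P^\pi$ with stationary distribution $d^\pi$, and its average reward is $J^\pi=\langle d^\pi,\pi r\rangle$. For tabular softmax policies, a natural policy gradient step multiplies $\pi(a|s)$ by $e^{\beta Q(s,a)}$ and normalizes.

### 3.2. Non-Stationary RL

An unknown sequence $\mathcal M_t=(P_t,r_t)$, $0\le t<T$, is fixed in advance, together with its reward distributions. At time $t$ the agent takes action $a_t$ in state $s_t$, observes a reward $R_t\in[0,1]$ with mean $r_t(s_t,a_t)$, and moves according to $P_t$. There are no resets. The variation in an interval $I$ is

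$$\Delta_I=\sum_{t:\ t,t+1\in I}\big(\|r_{t+1}-r_t\|_\infty+\|P_{t+1}-P_t\|\big),$$

and $\Delta_T$ is the variation over the whole horizon. With $J_t^\star=\max_\pi J_t^\pi$, define

$$g_t(\pi)=J_t^\star-J_t^\pi\ge0,\qquad \text{Dyn-Reg}(T)=\mathbb E\sum_{t<T}(J_t^\star-R_t).$$

Let $L$ be the least number of switches in a sequence of policies $(\pi_t^\star)$ with $g_t(\pi_t^\star)=0$ for all $t$.

**Challenges due to Non-Stationarity.**

- *Learning from short batches.* Square-root regret under constant total drift allows batches of only about $\sqrt T$ steps. A batch determines values to accuracy $T^{-1/4}$, so the usual confidence bonuses cost too much.
- *Ignoring harmless changes.* A change in observed reward does not show that the current policy has become worse than another one.

## 4. Algorithm: B-NAC

Let $\tau$ be the mixing bound in Assumption 5.1. Put $\iota=\lceil20\ln(2SA\tau T)\rceil$, and let $H$ be the smallest power of two above $4\tau\iota$. Set

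$$\varepsilon=e^{-\iota},\qquad \kappa=300H^3\iota,\qquad \beta=c_1H^{-7},$$

where $c_1>0$ is a sufficiently small absolute constant.

**Algorithm 1: B-NAC$(n)$.** The epoch length $n$ is a multiple of $2H$. Start with $\pi_1$ uniform and $v_0=0$. In epoch $k=1,2,\dots$:

1. *Sampling.* Follow $\pi_k$ for $n/(2H)$ rounds of $2H$ steps. Discard the first $H$ steps of each round (the burn-in). Record the remaining pairs $z_0,\dots,z_{H-1}$ and their rewards. Let $N_k(z)$ count the records with $z_0=z$, and let $\operatorname{avg}_z$ denote the average over them.
2. *Critic.* Set $Q_k(z)=\operatorname{avg}_z(\text{total recorded reward})$, or $Q_k(z)=H$ if $N_k(z)=0$.
3. *Exploration critic.* Set
$$b_k(s,a)=\min\Big\{2,\ \frac{\kappa}{N_k(s,a)}+\beta v_{k-1}(s)\Big\},\qquad B_k(z)=\min\Big\{2,\ \operatorname{avg}_z\sum_{j<H}\big(1+\tfrac1H\big)^jb_k(z_j)\Big\},$$
with $b_k(z)=B_k(z)=2$ if $N_k(z)=0$. Let $X_k(s,a)=B_k(s,a)\,\mathbf 1\{(\pi_kB_k)(s)<1\}$.
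4. *Actor.* Set $G_k=Q_k+16H^3X_k$ and $v_k(s)=\operatorname{Var}_{a\sim\pi_k(\cdot|s)}G_k(s,a)$. Update
$$\tilde\pi_{k+1}(a|s)\propto\pi_k(a|s)e^{\beta G_k(s,a)},\qquad \pi_{k+1}=(1-\varepsilon)\tilde\pi_{k+1}+\varepsilon/A.$$

The bonus decays as $1/N_k$ rather than $1/\sqrt{N_k}$. The first-order noise of the critic averages out across epochs, so the bonus only has to cover second-order terms.

## 5. Regret Analysis: B-NAC

### 5.1. Assumptions

**Assumption 5.1 (Uniform Mixing).** There is a known integer $\tau\ge1$ such that, for every $t$ and every policy $\pi$, any two rows of $(P_t^\pi)^\tau$ are within total variation distance $1/2$.

Such a $\tau$ exists under the uniform ergodicity condition of Jali et al. (2025). We do not need their lower bound on ratios of stationary distributions. A policy may visit some states rarely or never.

**Definition 5.2 (Stable Interval).** An interval $I$ is *stable* if $\Delta_I\le1/(4\tau)$ and every subinterval $I'\subseteq I$ has a policy $u$ with $\sum_{t\in I'}g_t(u)\le\sqrt{SA|I'|}$.

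Single time steps are stable, and so are subintervals of stable intervals. The optimal policy may change often within a stable interval, provided that the changes matter little.

### 5.2. Bounds on Regret

**Theorem 5.3.** Let Assumption 5.1 hold, and let $I$ be a stable interval of length at most $w$. Run the epochs of B-NAC$(n)$ on fixed disjoint intervals $E_1<\dots<E_K$ of length $n$ inside $I$, with arbitrary behavior between them. Then

$$\mathbb E\sum_{k\le K}\sum_{t\in E_k}g_t(\pi_k)=O\Big(H^7\iota\Big(n+\frac{SAw}{n}\Big)\Big).$$

The proof is in Appendix C.

**Effect of Non-Stationarity.** For $n\approx\sqrt{SAw}$ the bound is $\tilde O(\tau^7\sqrt{SAw})$. The base algorithms in MASTER are required to have square-root regret under variation of order $w^{-1/2}$. Theorem 5.3 allows variation of order $1/\tau$, however long the interval is.

Paying this on each of about $\tau\Delta_T$ intervals gives a term $\sqrt{\Delta_TT}$. To show that it is necessary, we use the following form of the learning parity with noise (LPN) assumption (Blum et al., 1993).

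*LPN assumption.* Let $x\in\{0,1\}^d$ be uniform. A sample is $(v,\langle v,x\rangle+e\bmod2)$, with $v$ uniform and $e\sim\mathrm{Bernoulli}(1/4)$ independent. No randomized polynomial-time algorithm with access to samples predicts $\langle v,x\rangle\bmod 2$ for a fresh uniform $v$ with probability at least $2/3$ for infinitely many $d$.

**Theorem 5.4.** Assume LPN. Fix integers $0\le i\le j$ and a learning algorithm that runs in time polynomial in $S,A,\tau,T$. For all large $d$, there is an instance satisfying Assumption 5.1 with $S=2d+4$, $A=2$, $\tau=d$ and $T=d^j$, with fixed rewards, such that

$$L=0,\qquad\Delta_T\le2d^i,\qquad\text{Dyn-Reg}(T)=\Omega\big(\sqrt{d^iT}/d^2\big).$$

The proof is in Appendix E. Since $i$ and $j$ are arbitrary, the theorem excludes every bound $\mathrm{poly}(S,A,\tau)(1+\Delta_T)^{\theta}\sqrt T$ with $\theta<1/2$, even when one policy is optimal throughout.

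## 6. Parameter-Free Algorithm: Audit-NAC

Audit-NAC runs a main copy of B-NAC, whose current policy is the *incumbent*. At random times it starts a fresh copy, the *challenger*, and alternates it with the incumbent in short blocks. It restarts if the challenger wins clearly. A change that affects both equally cancels in this comparison.

For $i\ge0$, define

$$n_i=2^{i+1}HSA,\qquad w_i=\frac{2n_i^2}{SA},\qquad\Lambda=c_2H^7\iota^3,$$

where $c_2$ is a sufficiently large absolute constant. Every $n_i$ and $w_i$ is $SA$ times a power of two, so the partitions below are nested.

**Algorithm 2: Audit-NAC.** A *phase* runs stages $j=1,2,\dots$ until an alarm, and then a new phase begins. Stage $j$ lasts $w_j$ steps and uses a fresh main copy B-NAC$(n_j)$.

1. Cut the stage into *slots* of length $n_j$. At the start of each slot, a fair coin makes it *main* or *free*. The slot also gets an independent uniform label in $\{0,\dots,j-1\}$.
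2. For each $i<j$, also cut the stage into *windows of scale $i$*, of length $w_i$. At the start of such a window, open an *audit* with probability $2^{i-j}$. The audit has a fresh challenger B-NAC$(n_i)$ and a score $D=0$. It closes at the end of the window at the latest.
3. In a main slot, run one epoch of the main copy.
4. Cut a free slot with label $i$ into pairs of consecutive blocks of length $n_i$. If no audit of scale $i$ is open, follow the incumbent throughout the pair. Otherwise:
   - Toss a fair coin to choose one block for an epoch of the challenger. Follow the incumbent in the other, the *control* block.
   - Add the reward of the challenger block to $D$, and subtract that of the control block.
   - If $|D|\ge\Lambda n_i$, close the audit. If also $D>0$, raise an alarm.

**Theorem 6.1.** Under Assumption 5.1, for every partition of $\{0,\dots,T-1\}$ into stable intervals $I_1,\dots,I_p$, Audit-NAC satisfies

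$$\text{Dyn-Reg}(T)\le\tilde O(\tau^7)\sum_{l=1}^p\sqrt{SA|I_l|}.$$

The algorithm takes only $S,A,\tau,T$ as input and uses $\tilde O(1)$ amortized arithmetic operations per step.

**Corollary 6.2.** Audit-NAC satisfies the following bounds simultaneously.

- (a) $\text{Dyn-Reg}(T)\le\tilde O\big(\tau^7\sqrt{SA(1+L+\tau\Delta_T)T}\big)$.
- (b) $\text{Dyn-Reg}(T)\le\tilde O\big(\tau^7\big[(\tau SA\Delta_T)^{1/3}T^{2/3}+\sqrt{SAT}\big]\big)$.
- (c) Let $\alpha\ge1$ be an integer. Suppose that $\Delta_T\le C$, and that $J_t^\pi=f_\pi(t/T)$ with $|f_\pi^{(\alpha)}|\le C$ for every deterministic $\pi$. Then $\text{Dyn-Reg}(T)\le\tilde O(C'T^{(\alpha+1)/(2\alpha+1)})$, where $C'$ depends only on $S,A,\tau,\alpha,C$.

Both results are proved in Appendix D.

For example, suppose the environment moves linearly from one MDP to another. Each $J_t^\pi$ is then a rational function of $t/T$, so $L$ is bounded independently of $T$. Part (a) gives regret of order $\sqrt T$, where earlier bounds give $T^{2/3}$ or more.

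**Gap between Bounds.** The standard bandit constructions give the lower bound $\sqrt T+\min\{\sqrt{LT},\Delta_T^{1/3}T^{2/3}\}$ (Auer et al., 2002; Besbes et al., 2014). With Theorem 5.4, the optimal rate for polynomial-time algorithms under LPN is therefore

$$\sqrt{(1+\Delta_T)T}+\min\big\{\sqrt{LT},\ \Delta_T^{1/3}T^{2/3}\big\},$$

up to logarithms and polynomial factors in $S,A,\tau$. The exponent in (c) matches the bandit lower bound of Jia et al. (2023), although our $C'$ is exponential in $S$. We have not optimized the power of $\tau$.

## 7. Proof Sketch of Theorem 6.1

**Actor (Proposition C.1).** Regret against a policy $u$ is a sum of per-state regrets weighted by the stationary distribution of $u$. These weights drift with the transitions. Summation by parts charges the drift once, at cost $\tilde O(1/\beta)$ epochs.

**Critic (Propositions C.2–C.4).** Missing data and the second-order term of the actor are also weighted by $u$. The bonus transfers both to the learner's own distribution. There the first is small, and the second is absorbed by the learner's regret and the bonus itself. The transfer needs an argument specific to the average-reward setting: under uniform mixing, *every* policy quickly leaves a set that the learner rarely visits.

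**Audits (Propositions D.1 and D.2).** A window of scale $i$ in which the incumbent loses about $\Lambda n_i$ is audited with probability $n_i/n_j$. Each unit of detectable regret thus has about the same chance of causing an alarm, at every scale. Large regret soon causes a restart. In a stable interval the regret is small by Theorem 5.3, so false alarms are unlikely.

## 8. Conclusion

A natural actor-critic can follow the optimal policy at square-root cost without knowing how the environment changes. Under LPN, its dependence on the variation budget is the best possible in polynomial time. Our lower bound uses only transition drift, and we do not know whether reward drift can be removed from Definition 5.2, as it can for bandits. Our analysis also does not cover an unknown mixing time or function approximation.

## A. Additional Related Work

The table omits logarithms and the dependence on $S$, $A$ and the mixing time or diameter. It takes $\Delta_T\ge1$.

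| Work | Dynamic regret | MDP class | Needs $\Delta_T$ | Policy-based |
|---|---|---|---|---|
| Ortner et al. (2020) | $\Delta_T^{1/3}T^{2/3}$ | communicating | yes | no |
| Cheung et al. (2020) | $\Delta_T^{1/4}T^{3/4}$ | communicating | no | no |
| Wei and Luo (2021) | $\min\{\sqrt{L'T},\Delta_T^{1/3}T^{2/3}\}$ | communicating, known diameter | no | no |
| Jali et al. (2025) | $\Delta_T^{1/6}T^{5/6}$ | mixing, with coverage | no | yes |
| This work | $\min\{\sqrt{(L+\Delta_T)T},\Delta_T^{1/3}T^{2/3}\}$ | mixing, known $\tau$ | no | yes |

## B. Notation and Conventions

**Negligible terms.** We omit additive terms proportional to $\varepsilon\le(2SA\tau T)^{-20}$, including the contributions of events of probability $O(SAT^2\varepsilon)$. Their coefficients have degree below 20 in each of $S,A,\tau,T$, up to logarithms, so they contribute $O(1)$ in total.

**Idealized process.** Fix the stable intervals under discussion and a state $s^\circ$. Whenever a burn-in lies in one of these intervals, replace the state at its end by a fresh draw from the law it would have if the burn-in had started at $s^\circ$. By Lemma F.1(b), each replacement changes the law of the process by at most $\varepsilon$ in total variation, conditionally on the past. We may therefore pass between the real and idealized processes at negligible cost.

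All independence statements refer to the idealized process. In it, a record depends only on the policy used, the time of the round, and its own fresh randomness.

## C. Regret Analysis: B-NAC

Let $u$ be the policy of Definition 5.2 for $I'=I$. Let $t_k$ be the first time in $E_k$. Let $\delta_k$ be the variation from $t_k$ to $t_{k+1}$, or to the end of $I$ if $k=K$. Then $\sum_k\delta_k\le1/(4\tau)$.

In $\mathcal M_{t_k}$, let $d_k$ and $\mu_k$ be the stationary state and state-action distributions of $\pi_k$. Let $\nu_k$ denote both the stationary state-action distribution of $u$ and its state marginal. Put $c=1/(4H)$ and $\lambda=1+4c$, so that $\lambda^H\le3$. Define

$$\mathsf K_kf=P_{t_k}(\pi_kf),\qquad\operatorname{Adv}_k(f)=\langle\nu_k,f-\pi_kf\rangle,\qquad\gamma_k=g_{t_k}(\pi_k),$$

$$q_k=\sum_{j<H}\mathsf K_k^jr_{t_k},\qquad\bar B_k=\sum_{j<H}\lambda^j\mathsf K_k^jb_k,$$

$$W_k=\min\{1,\ (1+c)\pi_k\bar B_k+4H^2\delta_k\},\qquad e_k=\langle\mu_k,b_k\rangle+H^2\delta_k.$$

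Since $\bar B_k\ge b_k$ and $\mu_k$ is stationary for $\mathsf K_k$,

$$\min\{1,\pi_kb_k\}\le W_k,\qquad\langle d_k,W_k\rangle=O(He_k).\tag{1}$$

Given the past, the records of epoch $k$ are independent. The first pair of each has a law within total variation $H\delta_k$ of $\mu_k$.

Let $\mathcal G_k$ contain the past and all these first pairs. It determines $N_k$, $b_k$ and $W_k$. Given $\mathcal G_k$, the records remain independent. Each has a law within total variation $H\delta_k/2$ of that of a path from its first pair in $\mathcal M_{t_k}$.

**Proof of Theorem 5.3.** Applying Propositions C.2, C.1 and C.3 in this order gives

$$\begin{aligned}
\sum_k\mathbb E[\gamma_k-g_{t_k}(u)]&\le\sum_k\mathbb E\big[\operatorname{Adv}_k(Q_k)+H\langle\nu_k,W_k\rangle+O(e_k)\big]\\
&\le\frac{5\iota}\beta+\sum_k\mathbb E\big[2H\langle\nu_k,W_k\rangle-16H^3\operatorname{Adv}_k(X_k)+O(e_k)\big]\\
&\le\frac{5\iota}\beta+O(H^3)\sum_k\mathbb Ee_k.
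\end{aligned}$$

Substitute Proposition C.4. The coefficient of $\sum_k\mathbb E\gamma_k$ on the right is $O(\beta H^5)$, which is at most $1/2$ for small $c_1$. Hence

$$\sum_k\mathbb E\gamma_k\le2\sum_kg_{t_k}(u)+O\big(H^7\iota(1+SAK/n)\big).$$

Multiply by $n$. By Lemma F.1(a), $|g_t(\pi)-g_{t_k}(\pi)|\le2\tau\delta_k$ for $t\in E_k$, so replacing $g_{t_k}$ by $g_t$ on both sides costs $O(n)$. Finally, $K\le w/n$ and $\sum_{t\in I}g_t(u)\le\sqrt{SAw}\le n+SAw/n$. ∎

### C.1. Actor

We have $0\le G_k\le33H^3$. For small $c_1$, this gives $\beta G_k\le1$, $\beta v_k\le1$ and $\tilde\pi_{k+1}\le(1+1/H)\pi_k$.

**Proposition C.1.** $\sum_k\operatorname{Adv}_k(G_k)\le5\iota/\beta+\sum_k\langle\nu_k,W_k\rangle$.

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\ln\pi_{k+1}-\ln\pi_k\ge\beta(G_k-\pi_kG_k)-\beta^2v_k-2\varepsilon.$$

Integrate against $\nu_k$ and sum over $k$. We have $-2\iota\le\ln\pi_k\le0$, and Lemma F.1(a) gives $\sum_{k<K}\|\nu_{k+1}-\nu_k\|_1\le1/2$. Summation by parts bounds the left side by $3\iota$.

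By (1) and the definition of $b_{k+1}$, we have $\beta v_k\le W_{k+1}$ for $k<K$. Thus $\sum_k\langle\nu_k,\beta v_k\rangle\le2+\sum_k\langle\nu_k,W_k\rangle$. Dividing the summed inequality by $\beta$ proves the claim. ∎

### C.2. Critic

In the next two propositions we drop the index $k$.

**Proposition C.2.** We have

$$\gamma-g_{t_k}(u)\le\mathbb E[\operatorname{Adv}(Q)\mid\mathcal G]+H\langle\nu,W\rangle+O(e),\tag{2}$$

$$\mathbb E[\langle\mu,(Q-q)^2\rangle\mid\mathcal G]=O(H^2e),\qquad\langle\mu,(q-\pi q)^2\rangle\le6H^2\gamma.\tag{3}$$

*Proof.* Let $\pi'$ be any policy, with stationary state-action distribution $\mu'$. Stationarity and mixing give

$$\langle\mu',q-\pi q\rangle=\langle\mu',q-\mathsf Kq\rangle=\langle\mu',r-\mathsf K^Hr\rangle=J^{\pi'}-J^\pi\pm\varepsilon.\tag{4}$$

In particular, $\operatorname{Adv}(q)=\gamma-g_{t_k}(u)$ up to a negligible term.

If $N(z)\ge1$, then $Q(z)$ has conditional bias at most $\min\{H,2H^2\delta\}$ and conditional variance at most $H^2/N(z)$. If $N(z)=0$, then $0\le Q(z)-q(z)\le H$. The pairs with $N(z)=0$ therefore lower $\operatorname{Adv}(Q)$ by at most $H\langle\nu,\pi\mathbf 1\{N=0\}\rangle$, which is at most $H\langle\nu,W\rangle$ by (1). This proves (2). It also proves the first part of (3), because $b\ge\min\{1,1/N\}$.

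For the second part, put $\bar q=q-\pi q\in[-H,H]$. Define a policy by $\pi'(a|s)=\pi(a|s)(1+\bar q(s,a)/(2H^2))$. By (4),

$$\gamma\ge J^{\pi'}-J^\pi=\frac{\langle d^{\pi'},\pi\bar q^2\rangle}{2H^2}.$$

Since $\pi\le(1+1/H)\pi'$, Lemma F.1(c) gives $\langle d,\pi\bar q^2\rangle\le3\langle d^{\pi'},\pi\bar q^2\rangle\le6H^2\gamma$. ∎

### C.3. Exploration

**Proposition C.3.** With conditional probability at least $1-2SA\varepsilon$ given $\mathcal G$, we have $\pi X\le W$ and

$$\langle\nu,W\rangle\le8H^2\operatorname{Adv}(X)+O(H^2e).$$

*Proof.* **Concentration.** Suppose $b(z)<2$. The bonus returns averaged in $B(z)$ are independent and lie in $[0,6H]$. Their sum has mean at least $N(z)b(z)\ge\kappa$. By the multiplicative Chernoff bound, their average is within a factor $1\pm c$ of its mean, except with probability $2\exp(-c^2\kappa/(18H))\le2\varepsilon$. That mean is within $3H^2\delta$ of $\bar B(z)$. If instead $b(z)=2$, then $B(z)=2\le\bar B(z)$. Thus, with the stated probability,

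$$\min\{2,(1-c)\bar B-4H^2\delta\}\le B\le(1+c)\bar B+4H^2\delta.\tag{5}$$

Let $U=\{s:(\pi B)(s)\ge1\}$. By (5), $W=1$ on $U$ and $\pi B\le W$ off $U$. In particular, $\pi X\le W$.

**Advantage of the bonus.** By the definition of $\bar B$ and mixing,

$$\bar B=b+\lambda\mathsf K\bar B-\lambda^H\mathsf K^Hb\ge\lambda P(\pi\bar B)-3e\ge\frac{\lambda}{1+c}PW-O(e).$$

We have $(1-c)\lambda\ge(1+c)^2$ and $(1+c)PW\le2$. So (5) gives $B\ge(1+c)PW-O(e)$. Define

$$F=\sum_{s\in U}\nu(s)\big(1-P^uW(s)\big)\ge0,\qquad F'=\sum_{s\notin U}\nu(s)W(s)\ge0.$$

Stationarity of $\nu$, together with $W=1$ on $U$, gives $\sum_{s\notin U}\nu(s)(P^uW-W)(s)=F$. Therefore

$$\operatorname{Adv}(X)\ge\sum_{s\notin U}\nu(s)\big((1+c)P^uW-W\big)(s)-O(e)\ge c(F+F')-O(e).\tag{6}$$

**Leaving $U$.** Let $s_0,s_1,\dots$ be the stationary chain of $u$. Since

$$\mathbf 1\{s_0\in U,s_1\notin U\}\le\mathbf 1\{s_0\in U\}(1-W(s_1))+\mathbf 1\{s_1\notin U\}W(s_1),$$

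an exit from $U$ at a given step has probability at most $F+F'$. Hence

$$\nu(U)\le H(F+F')+\Pr(s_0,\dots,s_H\in U).$$

To bound the last term, let $\pi'$ equal $u$ on $U$ and $\pi$ elsewhere. The probability of staying in $U$ is the same under $u$ and $\pi'$. It is at most the probability that $\pi'$ is in $U$ at time $H$. By Assumption 5.1 applied to $\pi'$, we may compute this probability with initial distribution $d$.

Until it first enters $U$, that chain agrees with the stationary chain of $\pi$. The probability is thus at most $(H+1)d(U)\le(H+1)\langle d,W\rangle$, which is $O(H^2e)$ by (1). We conclude that

$$\langle\nu,W\rangle=\nu(U)+F'\le2H(F+F')+O(H^2e).$$

Combining this with (6) completes the proof. ∎

**Proposition C.4.** $\sum_k\mathbb Ee_k=O\big(H^4\iota SAK/n+H^2+\beta H^2\sum_k\mathbb E\gamma_k\big)$.

*Proof.* We bound the two parts of $b_k$ separately.

Condition on the past. Let $m=n/(2H)$ and $\bar p=\mathbb EN_k/m$. Each $N=N_k(z)$ is a sum of independent indicators, so

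$$\mathbb E\frac1{N+1}=\int_0^1\mathbb Ex^N\,dx\le\int_0^1e^{-(1-x)m\bar p(z)}\,dx\le\frac1{m\bar p(z)}.$$

Also, $\min\{2,\kappa/N\}\le2\kappa/(N+1)$, and $\bar p$ is within total variation $H\delta_k$ of $\mu_k$. It follows that

$$\mathbb E\langle\mu_k,\min\{2,\kappa/N_k\}\rangle\le2\kappa SA/m+2H\delta_k=O(H^4\iota SA/n+H\delta_k).$$

For the variance part, Lemma F.1(a) and (c) give $\langle d_{k+1},\beta v_k\rangle\le3\beta\langle d_k,v_k\rangle+O(\tau\delta_k)$. Moreover,

$$v_k\le3\pi_k(Q_k-q_k)^2+3\pi_k(q_k-\pi_kq_k)^2+3(16H^3)^2\pi_kX_k^2,$$

and $\pi_kX_k^2\le2W_k$ by Proposition C.3. By (1) and (3), $\mathbb E\langle d_k,v_k\rangle=O(H^7\mathbb Ee_k+H^2\mathbb E\gamma_k)$.

Summing over $k$ gives the claimed bound plus $O(\beta H^7)\sum_k\mathbb Ee_k$. The constant here does not depend on $c_1$, so this term is absorbed into the left side when $c_1$ is small. ∎

## D. Unknown Variation Budgets: Audit-NAC

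We may assume $T\ge w_0$, since otherwise $T\le\sqrt{w_0T}=O(H\sqrt{SAT})$. A phase has at most $\iota$ stages.

To analyze stage $j$, condition on the history at its starting time $t_0$. Imagine that the stage runs for its full length, with an alarm only closing the audit that raised it. The environment is held constant after time $T-1$.

Let $\sigma$ be the earlier of the first alarm and the end of the last slot of the stage that fits within the horizon. At most $n_j$ actual steps of the stage occur after $\sigma$. Write

$$x_t=g_t(\text{incumbent at time }t),\qquad Y(E)=\sum_{t\in E,\ t\text{ in a free slot}}x_t.$$

**Proof of Theorem 6.1.** Sum Proposition D.1 over all stages. The variation terms total $O(\tau^2\Delta_T)=O(\tau^2p)$, because each boundary between stable intervals has variation at most 3.

A phase that reaches stage $j\ge2$ has length at least $w_{j-1}$. A phase that ends in an alarm has length at least $\Lambda n_0\ge w_0$. Every stage therefore satisfies

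$$n_j\le2\sqrt{SA\cdot(\text{length of its phase})}\le2\sum_{l:\ I_l\text{ meets the phase}}\sqrt{SA|I_l|},$$

except possibly the first stage of the last phase, for which $n_1\le2\sqrt{SAT}$. It follows that

$$\text{Dyn-Reg}(T)\le\tilde O(\Lambda)\sum_l\sqrt{SA|I_l|}\ \mathbb E[\text{number of phases meeting }I_l].$$

By Proposition D.2, each phase that starts in $I_l$ is the last to do so with conditional probability at least $1/2$. The expectation above is thus at most 3. ∎

**Proof of Corollary 6.2.** (a) Cut the horizon at each switch of the optimal policy, and whenever the variation in the current piece would exceed $1/(4\tau)$. This gives at most $1+L+4\tau\Delta_T$ stable intervals. Apply the Cauchy–Schwarz inequality.

(b) By Lemma F.1(a), a policy that is optimal at one time in $I$ has $g_t\le2\tau\Delta_I$ throughout $I$. So $I$ is stable if $4\tau\Delta_I\le\min\{1,\sqrt{SA/|I|}\}$. Choose maximal such intervals greedily. For each but the last, let $\Delta_l$ be its variation including the step into the next interval. Then $4\tau\Delta_l>\min\{1,\sqrt{SA/(2|I_l|)}\}$, so

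$$\sqrt{SA|I_l|}=O\Big(\sqrt{\tau SA\Delta_l|I_l|}+(\tau SA\Delta_l)^{1/3}|I_l|^{2/3}\Big).$$

By Hölder's inequality, the sum over all intervals is $O(\sqrt{SAT}+\sqrt{\tau SA\Delta_TT}+(\tau SA\Delta_T)^{1/3}T^{2/3})$. The last term dominates the middle one if $\tau SA\Delta_T\le T$. Otherwise the claim is trivial.

(c) Cut the horizon into pieces of length $w$. On each piece, every $f_\pi$ is within $C(w/T)^\alpha$ of a polynomial of degree below $\alpha$. The upper envelope of these $A^S$ polynomials has at most $\alpha A^{2S}$ pieces. The optimal average reward is attained by a deterministic policy, so on each envelope piece one policy has $g_t\le2C(w/T)^\alpha$.

Take $w$ of order $T^{2\alpha/(2\alpha+1)}$ with $2C(w/T)^\alpha\le w^{-1/2}$. After at most $4\tau C$ further cuts, all pieces are stable. The sum of the square roots of their lengths is of order $T/\sqrt w$. ∎

### D.1. Regret of a Stage

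**Proposition D.1.** The expected regret of stage $j$ is at most

$$\tilde O(\Lambda)\Big(n_j+\mathbb E\sum_l\sqrt{SA\,|I_l\cap[t_0,\sigma)|}\Big)+O(\tau^2)\,\mathbb E\Delta_{[t_0,\sigma)}.$$

*Proof.* **Reduction to the incumbent.** There are $4^{j-i}$ windows of scale $i$, and each is audited with probability $2^{i-j}$. The expected sum of $n_i$ over all audits is therefore $jn_j$. An audit of scale $i$ uses at most $w_i/(2n_i)\le n_i$ pairs, and the stage has at most $2n_j$ slots. So the expected number of slots and audited blocks is $O(jn_j)$.

By Lemma F.2, the expected regret on the steps before $\sigma$ that follow the incumbent is at most

$$\mathbb E\sum_{t_0\le t<\sigma}x_t+O(\tau jn_j)+O(\tau^2)\,\mathbb E\Delta_{[t_0,\sigma)}.\tag{7}$$

The same bound holds for the control blocks alone.

In an audited pair, the regret of the challenger block equals that of the control block, minus the increment of $D$, plus the difference between the two sums of $J_t^\star$. This difference has mean zero because of the fair coin. The score never falls below $-(\Lambda+1)n_i$, and $\sigma$ never splits a pair. Hence the challenger blocks cost at most (7) plus $(\Lambda+1)jn_j$.

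The coin that makes a slot free is independent of the incumbent at the start of that slot. Summing over the slots that start before $\sigma$ gives

$$\mathbb E\sum_{t_0\le t<\sigma}x_t\le2\,\mathbb EY([t_0,\sigma))+2n_j.$$

It remains to bound $\mathbb EY([t_0,\sigma))$.

**Decomposition into bad windows.** Write $n(\mathcal W)=n_i$ for a window $\mathcal W$ of scale $i$. Call $\mathcal W$ *bad* if it lies in a single $I_l$ and $Y(\mathcal W)\ge8j\Lambda n(\mathcal W)$. Windows of scale 0 are never bad, since $w_0=4Hn_0$. Every other window has four children, each with half its value of $n$. By induction on the scale, any window $\mathcal W\subseteq I_l$ satisfies

$$Y(\mathcal W)\le8j\Lambda\Big(n(\mathcal W)+2\sum_{\mathcal W'\subseteq\mathcal W\text{ bad}}n(\mathcal W')\Big).$$

Each $I'=I_l\cap[t_0,\sigma)$ is a disjoint union of at most six windows per scale and two pieces shorter than $w_0$. The values $n(\mathcal W)$ of these windows sum to $O(\sqrt{SA|I'|})$. The two pieces have total length at most $2\sqrt{w_0|I'|}=O(H\sqrt{SA|I'|})$. Therefore

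$$Y([t_0,\sigma))\le O(j\Lambda)\Big(\sum_l\sqrt{SA\,|I_l\cap[t_0,\sigma)|}+\sum_{\mathcal W\subseteq[t_0,\sigma)\text{ bad}}n(\mathcal W)\Big).\tag{8}$$

**Counting bad windows.** Call $\mathcal W$ *early* if the slot in which it begins starts before $\sigma$. This event is determined by the history before that slot. By Lemma D.5,

$$\mathbb E\sum_{\mathcal W\text{ early and bad}}n(\mathcal W)\le8jn_j\,\mathbb E[\text{number of early windows that raise an alarm}].$$

No alarm precedes $\sigma$. So a window that starts before $\sigma$ and raises an alarm contains time $\sigma-1$, and there are at most $j$ such windows.

The other early windows start in the remainder of the slot containing time $\sigma-1$, and their audit coins are fresh. The expected number of audits among them is at most $\sum_i(n_j/w_i)2^{i-j}=\sum_in_i/w_i\le1$.

The last sum in (8) thus has expectation at most $8j(j+1)n_j$. ∎

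### D.2. False Alarms

**Proposition D.2.** Given the history at its start, a phase that starts in $I_l$ raises an alarm within $I_l$ with probability at most $1/2$.

*Proof.* Consider a stage $j$ that starts in $I_l$. Let $E$ be the intersection of its full time span with $I_l$. Since the slot coins are fair, $\mathbb EY(E)$ is at most $n_j$ plus the expected sum of $x_t$ over the main slots inside $E$. Conditioning on these coins and applying Theorem 5.3 gives $\mathbb EY(E)=O(H^7\iota n_j)$.

By Lemma D.3 and $g_t\ge0$, an alarm within $I_l$ from a window $\mathcal W$ of scale $i$ requires $Y(\mathcal W\cap E)\ge\Lambda n_i/2$. By Lemma D.4, this event is independent of the audit coin of $\mathcal W$. Markov's inequality then bounds the probability of an alarm by

$$\sum_{i<j}\ \sum_{\mathcal W\text{ of scale }i}2^{i-j}\,\frac{2\,\mathbb EY(\mathcal W\cap E)}{\Lambda n_i}=\frac{2j\,\mathbb EY(E)}{\Lambda n_j}\le\frac1{4\iota},$$

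for large $c_2$. Sum over the at most $\iota$ stages. The omitted negligible terms add less than $1/4$. ∎

### D.3. Technical Lemmas

Fix a window $\mathcal W$ of scale $i$ that begins in $I_l$. Let $\mathcal H$ be the history before the slot in which it begins. For the analysis, give every possible pair of blocks its ordering coin, whether or not the pair is audited.

**Lemma D.3.** Except with probability $2\varepsilon$, after every audited pair inside $\mathcal W\cap I_l$,

$$\Big|D-\Big(\sum_{\text{control steps}}x_t-\sum_{\text{challenger steps}}g_t(\text{challenger's policy})\Big)\Big|\le\Lambda n_i/4,$$

where the sums run over the steps of this audit so far.

*Proof.* Apply Lemma F.2 to each block. The difference has three parts.

- The martingale has at most $w_i\le2n_i^2$ increments of size $O(\tau)$. By the maximal Azuma inequality, it stays within $O(\tau n_i\sqrt\iota)$ except with probability $2\varepsilon$.
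- The remainders in Lemma F.2 total $O(\tau w_i/n_i+\tau^2\Delta_{I_l})=O(\tau n_i)$.
- The differences between the sums of $J_t^\star$ in paired blocks total at most $n_i\tau\Delta_{I_l}\le n_i$.

Their sum is at most $\Lambda n_i/4$ for large $c_2$. ∎

**Lemma D.4.** Given $\mathcal H$, the main/free coins and the incumbents during $\mathcal W\cap I_l$ are jointly independent of the audit coin of $\mathcal W$, the slot labels, the ordering coins and the randomness of the challenger's records.

*Proof.* If $\mathcal W$ lies in one slot, then $\mathcal H$ determines the incumbent. Otherwise $\mathcal W$ begins at a slot boundary, and every later main epoch that affects these incumbents lies in $I_l$. In the idealized process, the incumbents are then functions of $\mathcal H$, the main/free coins and the randomness of the main copy's records. ∎

**Lemma D.5.** $\Pr(\mathcal W\text{ raises an alarm}\mid\mathcal H)\ge\dfrac{n_i}{8jn_j}\Pr(\mathcal W\text{ is bad}\mid\mathcal H)$.

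*Proof.* We may assume $\mathcal W\subseteq I_l$. Condition on the main/free coins and the incumbents, and suppose that they make $\mathcal W$ bad. By Lemma D.4, the remaining randomness keeps its law. In particular, $\mathcal W$ is audited with probability $n_i/n_j$.

Imagine that this audit runs to the end of $\mathcal W$ without closing. Each free step is one of its control steps with probability $1/(2j)$. The sum $Y'$ of $x_t$ over its control steps thus has mean $Y(\mathcal W)/(2j)$, and $Y'\le Y(\mathcal W)$. So with probability at least $1/(4j)$,

$$Y'\ge Y(\mathcal W)/(4j)\ge2\Lambda n_i.$$

Now also condition on the labels and ordering coins, which fixes the challenger's blocks. By Theorem 5.3 and Markov's inequality, the challenger's sum of $g_t$ is at most $\Lambda n_i/4$ with probability at least $1/2$. Since $g_t\ge0$, so is every partial sum.

On these events, Lemma D.3 shows that $D$ never falls below $-\Lambda n_i/2$ and ends above $\Lambda n_i$. The actual audit therefore raises an alarm. ∎

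## E. Lower Bound

**Proof of Theorem 5.4.** **Construction.** Draw $x\in\{0,1\}^d$ uniformly. Divide time into $d^i$ segments of length $T_0=T/d^i$, and put $\eta=1/(d\lceil\sqrt{T_0}\rceil)$. Each segment has an independent uniform vector $v\in\{0,1\}^d$ and the parity $y=\langle v,x\rangle\bmod2$.

The states are the pairs $(h,b)$ with level $0\le h\le d$ and bit $b$, together with *win* and *lose* at level $d+1$. The actions are 0 and 1. The reward is 1 at *win* and 0 elsewhere. Each step moves to $(0,0)$ with probability $1/d$. Otherwise:

- From $(h-1,b)$ with $1\le h\le d$, action $a$ leads to $(h,b\oplus v_ha)$.
- From $(d,b)$, the next state is *win* with probability $1/2+\eta$ if $b=y$, and $1/2-\eta$ if $b\ne y$. It is *lose* otherwise.
- From level $d+1$, the next state is $(0,0)$.

Assumption 5.1 holds with $\tau=d$, because $(1-1/d)^d\le1/2$. Also, $\Delta_T\le2d^i$. The policy that plays $x_h$ at level $h-1$ reaches level $d$ with the correct bit. It is optimal in every segment, so $L=0$.

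The level evolves independently of the actions and the segments. Start it from its stationary law, with bit 0, or in *lose* at level $d+1$. The level then equals $d$ at every time with the same probability $\rho\ge1/(4(d+2))$. Let $\mathrm{err}$ be the probability that $b\ne y$ at a uniformly random time, given that the level is $d$. Each such error lowers the next expected reward by $2\eta(1-1/d)\ge\eta$. Averaged over the construction,

$$\text{Dyn-Reg}(T)\ge\eta\rho T\cdot\mathrm{err}.\tag{9}$$

**Simulating a segment from one LPN sample.** Give the segment a tape of $T_0$ independent bits, each equal to $y$ with probability $1/2+\eta$. Call its law $\mathbb P_y$. A move from $(d,b)$ to level $d+1$ goes to *win* exactly when the current tape bit equals $b$. Thus $v$ and the tape suffice to simulate the segment.

Let $\mathcal E$ be the set of tapes with $\mathbb P_1/\mathbb P_0\in[1/3,3]$. The log likelihood ratio is a sum of $T_0$ independent terms of size $O(\eta)$, and its mean is $O(d^{-2})$. By Hoeffding's inequality, $\mathcal E$ has probability $1-e^{-\Omega(d^2)}$. By symmetry, this probability is the same under both laws.

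Let $\mathbb P'_y$ be $\mathbb P_y$ conditioned on $\mathcal E$. Given an LPN sample $(v,\tilde y)$, draw the tape from

$$\mathbb D_{\tilde y}=\tfrac32\mathbb P'_{\tilde y}-\tfrac12\mathbb P'_{1-\tilde y}.$$

This is a probability distribution by the definition of $\mathcal E$. It can be sampled by rejection from $\mathbb P'_{\tilde y}$, with acceptance rate $2/3$. Averaging over the label noise gives $\frac34\mathbb D_y+\frac14\mathbb D_{1-y}=\mathbb P'_y$. The simulation is therefore correct up to $e^{-\Omega(d^2)}$ in total variation.

**The predictor.** Given a challenge vector, choose a uniform time $t$, and sample the level process conditioned on level $d$ at time $t$. Simulate the learning algorithm up to time $t$, using one LPN sample for each earlier segment. For the segment containing $t$, use the challenge vector and a tape from $\mathbb P_0$. By Pinsker's inequality, this last choice costs $O(\eta\sqrt{T_0})=O(1/d)$ in total variation. Output the bit of the state at time $t$.

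With each rejection sampler stopped after $d^2$ attempts, the predictor runs in polynomial time and errs with probability at most $\mathrm{err}+o(1)$. The LPN assumption forces $\mathrm{err}\ge1/4$ for all large $d$. By (9), the average regret is $\Omega(T/(d^2\sqrt{T_0}))=\Omega(\sqrt{d^iT}/d^2)$, and some fixed instance has at least this regret. ∎

## F. Preliminary Lemmas

**Lemma F.1.** Under Assumption 5.1, the following hold.

- (a) The stationary state distributions of $(\pi,P_t)$ and $(\pi',P_{t'})$ are within $\ell_1$ distance $2\tau(\|P_t-P_{t'}\|+\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1)$. Hence $J_t^\pi$ and $J_t^\star$ vary by at most $\tau\Delta_I$ over any interval $I$.
- (b) Follow a fixed policy for at least $H-1$ steps, in a fixed $\mathcal M_t$ or within an interval of variation at most $1/(4\tau)$. The laws of the final state from any two initial states are within total variation $\varepsilon$.
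- (c) In a fixed $\mathcal M_t$, if $\pi\le(1+1/H)\pi'$ and $0\le f\le1$, then $\langle d^\pi,f\rangle\le3\langle d^{\pi'},f\rangle+\varepsilon$.

*Proof.* (a) Let $M,M'$ be the two state kernels and $d,d'$ their stationary distributions. Then $d-d'=(d-d')M^\tau+d'(M^\tau-M'^\tau)$, so $\|d-d'\|_1\le\frac12\|d-d'\|_1+\tau\|M-M'\|$. The bound on average rewards follows because rewards lie in $[0,1]$.

(b) Each row of a product of $\tau$ consecutive kernels is within total variation $1/8$ of the same row of the $\tau$-th power of the first kernel. The product therefore contracts total variation by a factor $3/4$. Now use $H-1\ge4\tau\iota$ and $(3/4)^4\le e^{-1}$.

(c) By (b), $\langle d^\pi,f\rangle\le d^{\pi'}(P_t^\pi)^Hf+\varepsilon\le(1+1/H)^H\langle d^{\pi'},f\rangle+\varepsilon$. ∎

**Lemma F.2.** Suppose that one policy $\pi$, chosen by the start of an interval $E$, is followed throughout $E$. Then

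$$\sum_{t\in E}(J_t^\pi-R_t)=\sum_{t\in E}\xi_t+O(\tau+\tau^2\Delta_E),$$

where the $\xi_t$ are martingale differences of size $O(\tau)$.

*Proof.* Write $\operatorname{sp}(f)=\max f-\min f$. For any $f$, the solution $h$ of $h-P_t^\pi h=f-\text{const}$ satisfies $\operatorname{sp}(h)\le\sum_{j\ge0}2^{-\lfloor j/\tau\rfloor}\operatorname{sp}(f)=2\tau\operatorname{sp}(f)$.

Let $h_t$ be the solution for $f=\pi r_t$, normalized by $h_t(s^\circ)=0$. Then $\|h_t\|_\infty\le2\tau$, and

$$\xi_t=J_t^\pi-R_t+h_t(s_t)-h_t(s_{t+1})$$

is a martingale difference.

The function $h_{t+1}-h_t$ solves the same equation for $P_{t+1}^\pi$, with $f=\pi(r_{t+1}-r_t)+(P_{t+1}^\pi-P_t^\pi)h_t$. Thus $\|h_{t+1}-h_t\|_\infty=O(\tau^2\Delta_{\{t,t+1\}})$. Telescoping $\sum_{t\in E}(h_t(s_{t+1})-h_t(s_t))$ proves the claim. ∎
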